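\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Exact and Approximate Feedback Linearization for One-Dimensional
Reaction--Diffusion PDEs: The Degree-Five Threshold in the Sup-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear backstepping linearizes PDEs whose nonlinearities are spatial
Volterra series, a class that leaves out pointwise reaction terms. We determine
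which equations $u_t=u_{xx}+f(u)$ on an interval are smoothly feedback
linearizable in the spatial sup-norm. Here $f$ is smooth, $f(0)=0$, one end is
insulated, and the other carries a Dirichlet input. An exactly linearizing local
change of state of class $C^6$ exists if and only if $f$ is, near zero, a
polynomial of degree at most five. Approximate linearization of order $N$ by a
$C^N$ change of state is possible if and only if the Taylor coefficients of $f$
of degrees $6,\dots,N$ vanish. Neither statement assumes a Volterra structure.
For polynomials of degree at most five we construct the linearizer as a
spatially causal series that converges at every state. Each compact subset of
the basin of the exact feedback is attracted under all truncations of high
enough order. For analytic $f$, the same threshold governs exact $C^6$
linearization in $L^q$, $2\le q<\infty$. The number five enters through
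imaginary time, where it is the mass-critical power of the Schr\"odinger
equation.
\end{abstract}

\section{Introduction}

Krstic~\cite{K1} showed that the Volterra linearizer of a class of hyperbolic
PDEs can be truncated at any order $N$, leaving a sup-norm residual of order
$N+1$, and suggested a parabolic counterpart. This paper asks how far
linearization in the sup-norm, exact or order by order, can go for the most
familiar nonlinear parabolic plant, the heat equation with a pointwise reaction
term. It always reaches order five. It reaches order six only if the sixth
derivative of the reaction vanishes at the equilibrium.

\subsection*{Previous results on feedback linearization of PDEs}

For ODEs, exact feedback linearizability was characterized by Jakubczyk and
Respondek~\cite{JR}, and linearizability to a given order by Krener~\cite{Kr}.
For linear parabolic PDEs, a Volterra transformation removes the reaction
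term~\cite{Co,SK}.

The closest nonlinear results are those of Vazquez and Krstic~\cite{VK} for
parabolic plants and of Krstic~\cite{K0,K1} for hyperbolic plants. They give
sufficient conditions for nonlinearities built from spatial integrals of the
state, and they rest on $L^2$ bounds for a cascade of kernels. A pointwise term
$u^n$ would enter that cascade as a product of Dirac masses, to which those
bounds do not apply.

Pointwise reactions have been treated in other ways. Solving the PDE in the
spatial direction gives open-loop controls in Gevrey or analytic
classes~\cite{GL,LMR,LR}. Lu~\cite{Lu} conjugates the uncontrolled flow near a
hyperbolic equilibrium to its linear part by a homeomorphism. Deutscher and
Enderes~\cite{DE} feedback linearize a finite-dimensional Koopman model. These
works do not decide when the PDE, with its input left free, is equivalent to a
linear control system. We know of no published necessary and sufficient
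condition for this.

\subsection*{Results of this paper}

We consider smooth reactions $f$ with $f(0)=0$, a Neumann condition at one end,
and Dirichlet actuation at the other. Theorem~\ref{thm:main} characterizes both
exact linearizability by a $C^6$ map and linearizability to each finite order,
locally in the sup-norm. The Fisher and Allen--Cahn equations are exactly
linearizable, and so is the equation with $f(u)=u^5$, which has solutions that
blow up. The equations with $f(u)=\sin u$, $e^u-1$ and $-u^7$ are not, although
the last is stable with zero input.

For polynomials of degree at most five, Theorem~\ref{thm:lin} constructs the
linearizer. It is spatially causal, it is defined for states of any size, and up
to a scalar factor it is the only analytic linearizer. Theorem~\ref{thm:trunc}
is the counterpart of the truncation theorem of~\cite{K1}. Instead of
estimating a small ball, it covers every compact subset of the actual basin of
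the exact feedback. Theorem~\ref{thm:Lq} carries the threshold to $L^q$,
$2\le q<\infty$, for analytic $f$.

The following heuristic explains the threshold. In imaginary time the heat
equation becomes the Schr\"odinger equation, under which a state of unit
sup-norm can focus to a pulse of height $\omega^{1/2}$, width $\omega^{-1}$ and
duration $\omega^{-2}$, with $\omega$ arbitrarily large. A term $u^n$ changes
this pulse by the relative amount $\omega^{(n-5)/2}$. The plant never focuses in
real time. The Taylor coefficients of a linearizer, however, extend to complex
states, and they must account for this change while remaining bounded.

Several tools are borrowed. Semilinear heat equations in complex time go back to
Masuda~\cite{Ma}. Our formula for the linearizer rewrites the flatness series
of~\cite{LMR} as a contour integral of Borel type; compare~\cite{LMS}. Causality
is proved by the Phragm\'en--Lindel\"of method used for Gaussian bounds
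in~\cite{CS}. Convergence combines the local theory of the critical
Schr\"odinger equation~\cite{CW}, an inhomogeneous estimate of the kind
in~\cite{Ka}, and the Fefferman--Zygmund restriction inequality~\cite{Fe,Zy},
which was applied to Schr\"odinger equations in~\cite{CVV}. Focusing of bounded
data is the mechanism of dispersive blow-up~\cite{BS}.

\paragraph*{\normalfont\em Organization of the paper.}
The problem is posed in Section~\ref{sec:problem} and the results are stated in
Section~\ref{sec:main}. Sections~\ref{sec:contour}--\ref{sec:inverse} build the
linearizer, and Section~\ref{sec:obstruction} derives the obstruction. The
proofs are assembled in Section~\ref{sec:proofs}. Section~\ref{sec:Lq} treats
$L^q$, and Section~\ref{sec:conclusions} lists what is left open. Two lemmas on
the linear heat equation are proved in the appendices.

\paragraph*{\normalfont\em Terminology.}
An operator $K$ is \emph{causal} if $K[\phi](x)$ depends only on
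$\phi|_{[0,x]}$. A \emph{Volterra series} is a series of continuous, causal,
homogeneous polynomial operators; their kernels are not required to be
functions. A map is \emph{entire} if it extends holomorphically to the whole
complexified space. Derivatives are Fr\'echet derivatives. The constant $C$ may
change from line to line.

\section{Problem formulation and standing results}\label{sec:problem}

\subsection{Plant and target}

The plant and the target are
\begin{align}
u_t&=u_{xx}+f(u), & u_x(0,t)&=0, & u(1,t)&=U(t), \label{eq:plant}\\
w_t&=w_{xx}, & w_x(0,t)&=0, & w(1,t)&=V(t), \label{eq:target}
\end{align}
for $x\in(0,1)$. Put
\[
X=C[0,1],\qquad Z=L^{5/2}(0,1),\qquad \Lc=\partial_t-\partial_x^2 .
\]
Functions on $[0,1]$ are identified with their even extensions to $[-1,1]$,
which accounts for the Neumann condition. We write
$\langle g,h\rangle=\int_{-1}^1gh\,dx$, without conjugation.

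A \emph{trajectory} of the plant is a continuous curve $t\mapsto u(t)\in X$ such
that $\Lc u=f(u)$ in distributions for $|x|<1$. Its input is its value at $x=1$.
Trajectories of \eqref{eq:target} are called \emph{heat trajectories}. For a
curve on $0\le t\le1$, let $\|u\|=\max_t\|u(t)\|_\infty$.

\begin{definition}[Linearizers]\label{def:lin}
Let $\Sc$ be a $C^1$ map from a neighborhood of $0$ in $X$ into $X$, with
$\Sc[0]=0$ and $D\Sc[0]$ invertible. Let $u$ range over the plant trajectories
on $0\le t\le1$, and apply $\Sc$ at each time.
\begin{enumerate}[label=(\alph*)]
\item $\Sc$ is an \emph{exact linearizer} if $\Sc[u]$ is a heat trajectory
whenever $\|u\|$ is small enough.
\item $\Sc$ is a \emph{linearizer of order $N$} if it is of class $C^N$ and the
distance from $\Sc[u]$ to the set of heat trajectories, in the norm $\|\cdot\|$,
is $o(\|u\|^N)$ as $\|u\|\to0$.
\end{enumerate}
\end{definition}

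The new input is $V=\Sc[u](1)$, and causality is not assumed. Fixing the target
\eqref{eq:target} loses no generality for exact linearization. Indeed, suppose
that a local diffeomorphism $\Sc$ with $\Sc[0]=0$ identifies the small plant
trajectories with the small trajectories $w$ of some linear system.
Differentiating $\Sc^{-1}[\eps w]$ at $\eps=0$ shows that $D\Sc[0]^{-1}w$ is a
trajectory of $u_t=u_{xx}+f'(0)u$. Linear backstepping maps the latter to a heat
trajectory.

\subsection{Assumption and imported results}

The definitions above also apply to reactions $f(x,u)$. We construct the
linearizer in that setting, because we will need it at nonconstant steady
states.

\begin{assumption}[Degree at most five]\label{ass:five}
$f(x,u)=\sum_{j=1}^5a_j(x)u^j$, where the $a_j$ are real Lipschitz functions on
$[0,1]$.
\end{assumption}

We use without comment the maximum principle, and the local existence and
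uniqueness of trajectories with continuous initial and boundary data that agree
at the corner. We also use the Hardy--Littlewood--Sobolev (HLS) inequality:
convolution with $|s|^{-\alpha}$, $0<\alpha<1$, maps $L^p(\R)$ to $L^q(\R)$ when
$1<p<q<\infty$ and $1/q=1/p+\alpha-1$.

\section{Main results}\label{sec:main}

\begin{theorem}[Linearizability in the sup-norm]\label{thm:main}
Let $f\in C^\infty(\R)$ and $f(0)=0$.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Exact.)} The plant \eqref{eq:plant} has an exact linearizer of
class $C^6$ if and only if $f$ agrees near $0$ with a polynomial of degree at
most five.
\item \emph{(Approximate.)} For $N\ge1$, the plant has a linearizer of order $N$
if and only if $f^{(n)}(0)=0$ for all $n$ with $6\le n\le N$. In that case a
finite Volterra series is such a linearizer.
\end{enumerate}
\end{theorem}

\begin{theorem}[The linearizer]\label{thm:lin}
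Under Assumption~\ref{ass:five} there is a Volterra series
$K=\sum_{n\ge1}P_n$ that converges locally uniformly on $Z$ to an entire map
$K:Z\to X$, and for which $\Tc=I-K$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Invertibility.)} $\Tc$ is an analytic diffeomorphism of $X$ onto an
open set $\Omega\subset X$.
\item \emph{(Equivalence.)} A continuous curve $u$ in $X$, of any size, is a
plant trajectory if and only if $\Tc[u]$ is a heat trajectory. The inputs are
related by $U=K[u](1)+V$.
\item \emph{(Uniqueness.)} Every analytic exact linearizer equals $c\,\Tc$ near
$0$ for some constant $c\ne0$.
\end{enumerate}
\end{theorem}

By (iii), the causal structure that backstepping postulates is forced. We do not
claim that $\Omega=X$, so (ii) does not assert global stabilization.

Let $K_N=P_1+\dots+P_N$ and $K_\infty=K$. For an initial state $u_0\in X$,
consider the feedback
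\begin{equation}\label{eq:feedback}
U(t)=K_N[u(t)](1)+e^{-2t}\bigl(u_0(1)-K_N[u_0](1)\bigr).
\end{equation}
The second term, a device from~\cite{CVKB}, makes the input agree with the
initial state at the corner. It vanishes for compatible data. Let $\mathcal B$
be the set of $u_0$ for which the loop with $N=\infty$ has a trajectory
$u^\infty$ defined for all $t\ge0$.

\begin{theorem}[Truncated feedback]\label{thm:trunc}
Under Assumption~\ref{ass:five}, $\mathcal B$ contains a neighborhood of $0$.
For each compact set $\mathcal C\subset\mathcal B$ there are $N_0$, $C$ and a
sequence $\eps_N\to0$ with the following property. For $u_0\in\mathcal C$ and
$N_0\le N\le\infty$, the loop closed by \eqref{eq:feedback} has a unique
trajectory $u^N$ on $[0,\infty)$, and, with $\eps_\infty=0$,
\[
\|u^N(t)\|_\infty\le Ce^{-2t}\|u_0\|_\infty,\qquad
\|u^N(t)-u^\infty(t)\|_\infty\le\eps_Ne^{-2t}\|u_0\|_\infty .
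\]
\end{theorem}

In particular, $\mathcal B$ is the basin of the exact feedback.

\section{The transformation as a contour integral}\label{sec:contour}

We look for $w=u-K[u]$ with the same value and slope as $u$ at $x=0$. The
difference $d=u-w$ should then solve $\Lc d=f(x,u)$ with zero Cauchy data at
$x=0$. The flatness series for $d$ contains all time derivatives of $f(x,u)$. A
contour integral removes these derivatives.

Assumption~\ref{ass:five} holds throughout
Sections~\ref{sec:contour}--\ref{sec:inverse}. Extend the $a_j$ to even
Lipschitz functions supported in $[-2,2]$, and abbreviate $f(x,u)$ to $f(u)$. In
this section and the next, functions on $\R$ are even and complex-valued. Let
\[
G(t)=e^{t\partial_x^2}\quad(\Re t\ge0),\qquad
\Delta_T=\{t\in\mathbb C:\ \Re t\ge0,\ \Re t+|\Im t|\le T\}.
\]

The space $H^1(\R)$ is an algebra. On it, $G(t)$ is a contraction, strongly
continuous for $\Re t\ge0$ and holomorphic for $\Re t>0$. Choose $T_0\le1$ such
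that $T_0f$ has Lipschitz constant at most $1/2$ on the unit ball of $H^1$. For
$\|\phi\|_{H^1}<1/2$, consider
\begin{equation}\label{eq:duhamel}
u(t)=G(t)\phi+\int_0^tG(t-t')f(u(t'))\,dt',\qquad t\in\Delta_{T_0},
\end{equation}
where the integral is along the segment. By the contraction principle,
\eqref{eq:duhamel} has a unique solution with values in the unit ball of $H^1$
that is continuous on $\Delta_{T_0}$ and holomorphic inside. It depends
holomorphically on $\phi$, and $\|u(t)\|_{H^1}\le2\|\phi\|_{H^1}$. By Cauchy's
theorem, the segment may be replaced by any polygonal path in $\Delta_{T_0}$
along which $\Re t'$ does not decrease.

For a function $h$ continuous on $\Delta_T$ and holomorphic inside, and for
$0\le r\le1$, put
\begin{equation}\label{eq:B}
B_r[h]=\frac1{2i\sqrt\pi}\oint_{\partial\Delta_T}t^{-1/2}e^{r^2/(4t)}h(t)\,dt ,
\end{equation}
with counterclockwise orientation and the principal root. The exponential has
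modulus one on the imaginary axis, so the integral converges absolutely. By
Cauchy's theorem it does not change when $T$ is decreased. Define
\begin{equation}\label{eq:K}
K[\phi](x)=-\int_0^xB_{x-s}\bigl[f(s,u(s,\cdot))\bigr]\,ds,\qquad
\Tc[\phi](x)=\phi(x)-K[\phi](x),\qquad 0\le x\le1,
\end{equation}
where $u$ solves \eqref{eq:duhamel}. The map $K$ is holomorphic from the ball
$\|\phi\|_{H^1}<1/2$ to the complexification of $X$. It takes real states to
real states, because $u(\bar t)=\overline{u(t)}$ when $\phi$ is real.

\begin{lemma}[Matching identity]\label{lem:match}
If $\phi\in C_c^\infty(-1,1)$ is even and $\|\phi\|_{H^1}<1/4$, then
\begin{equation}\label{eq:match}
\Tc[\phi]''=D\Tc[\phi]\bigl(\phi''+f(\phi)\bigr)
\quad\text{in distributions on }(-1,1).
\end{equation}
\end{lemma}

\begin{proof}
The substitution $p=1/t$ turns $B_r[t^k]$ into an inverse Laplace transform:
\[
B_r[t^k]=\frac{\sqrt\pi}{2\pi i}\int_{1-i\infty}^{1+i\infty}
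p^{-k-3/2}e^{pr^2/4}\,dp
=\frac{\sqrt\pi\,(r/2)^{2k+1}}{\Gamma(k+3/2)}=\frac{k!\,r^{2k+1}}{(2k+1)!}.
\]
Let $h=f(u)$ and $0<t<T_0$. By uniqueness, the solution of \eqref{eq:duhamel}
with datum $u(t)$ equals $u(t+\cdot)$ on small triangles, and this function is
holomorphic in a disc about $0$. Expanding it in \eqref{eq:B} gives
\[
d(x,t):=K[u(t)](x)=-\sum_{k\ge0}\int_0^x\frac{(x-s)^{2k+1}}{(2k+1)!}\,
\partial_t^kh(s,t)\,ds .
\]
Locally in $t$ we have $\|\partial_t^kh\|_\infty\le C^{k+1}k!$, so we may
differentiate term by term. This gives $d_{xx}=d_t-h$, and $d=d_x=0$ at $x=0$.
Hence $\Lc(u-d)=0$ on $(-1,1)\times(0,T_0)$. For $\chi\in C_c^\infty(-1,1)$ it
follows that
\[
\langle\Tc[u(t)]-\Tc[\phi],\chi\rangle
=\int_0^t\langle\Tc[u(t')],\chi''\rangle\,dt' .
\]
Divide by $t$ and let $t\downarrow0$. By \eqref{eq:duhamel},
$(u(t)-\phi)/t\to\phi''+f(\phi)$ in $H^1$, and \eqref{eq:match} follows.
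\end{proof}

The solution $u$ in \eqref{eq:K} depends on $\phi$ over the whole line. The
contour integral cancels the contribution from outside $[-x,x]$.

\begin{lemma}[Causality]\label{lem:causal}
If $\phi$ and $\tilde\phi$ have $H^1$ norm less than $1/2$ and agree on
$[-x,x]$, then $K[\phi](x)=K[\tilde\phi](x)$.
\end{lemma}

\begin{proof}
For real $t$, the difference of the two solutions solves a heat equation with a
bounded potential. Iterating its Duhamel formula gives
$|u-\tilde u|\le e^{Ct}G(t)|\phi-\tilde\phi|$. Therefore
\[
|u(s,t)-\tilde u(s,t)|\le Ce^{-(x-s)^2/(4t)},\qquad 0\le s\le x,\quad 0<t\le T_0 .
\]
Fix $s$ and let
$g(t)=e^{(x-s)^2/(4t)}\bigl(f(s,u(s,t))-f(s,\tilde u(s,t))\bigr)$. This function
is bounded on $(0,T_0]$ and on $\partial\Delta_{T_0}\setminus\{0\}$, and it is
$O(e^{1/(4|t|)})$ inside. In the variable $p=1/t$, each half of $\Delta_{T_0}$
is a quadrant with a bounded piece removed, and $g$ is of exponential type
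there. By the Phragm\'en--Lindel\"of theorem, $g$ is bounded on
$\Delta_{T_0}\setminus\{0\}$. Cauchy's theorem, applied with a small
indentation at $0$, gives $\oint t^{-1/2}g(t)\,dt=0$.
\end{proof}

\section{Convergence of the Volterra series}\label{sec:convergence}

We now remove both the smallness and the differentiability of $\phi$. This is
where the degree matters: by \eqref{eq:B}, we must integrate $|u|^5$ against the
weight $|t|^{-1/2}$ along the imaginary axis.

The boundary of $\Delta_T$ consists of the path $0\to iT\to T$ and its complex
conjugate. Let $\gamma:[0,\ell]\to\mathbb C$ be either path, parametrized by
arclength $\rho$, so that $\ell=(1+\sqrt2)T$. Then $\Re\gamma$ does not
decrease. Since the corner has angle $\pi/4$,
\begin{equation}\label{eq:chord}
|\gamma(\rho)-\gamma(\rho')|\ge|\rho-\rho'|/3 .
\end{equation}
Write $L^pL^q=L^p_\rho(0,\ell;L^q_x(\R))$, and put
\[
[u]_1=\|u\|_{L^4L^\infty},\qquad [u]_2=\|u\|_{L^\infty L^2},\qquad
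[u]_3=\|\rho^{-1/10}u\|_{L^5L^5},
\]
\[
(G_\gamma\phi)(\rho)=G(\gamma(\rho))\phi,\qquad
(\Ic h)(\rho)=\int_0^\rho G\bigl(\gamma(\rho)-\gamma(\rho')\bigr)
h(\rho')\gamma'(\rho')\,d\rho' .
\]

\begin{lemma}[Linear estimates on the contour]\label{lem:linear}
With constants independent of $T$,
\begin{align*}
[G_\gamma\phi]_1+[G_\gamma\phi]_2&\le C\|\phi\|_{L^2}, &
[G_\gamma\phi]_3&\le C\|\phi\|_{L^{5/2}},\\
{}[\Ic h]_1+[\Ic h]_2&\le C\|h\|_{L^1L^2}, &
[\Ic h]_3&\le C\|\rho^{-1/10}h\|_{L^{10/9}L^{5/4}} .
\end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:linear}. Let $E$ be the space of even
functions in $L^2(\R)\cap L^{5/2}(\R)$. The even $H^1$ functions are dense in
$E$.

\begin{proposition}[Entire extension]\label{prop:entire}
The homogeneous Taylor terms $P_n$ of $K$ at $0$ extend to continuous
polynomials from $E$ to $X$, and $\sum_nP_n$ converges uniformly in a
neighborhood of each point of $E$.
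\end{proposition}

\begin{proof}
\emph{A quintic estimate.} For $0<\delta\le1$ let $Y$ be the Banach space with
norm
\[
\|u\|_Y=\max\{\delta^{-1}[u]_1,\ [u]_2,\ [u]_3\}.
\]
Let $h=u_1\cdots u_5$. H\"older's inequality gives
\[
\|h\|_{L^1L^2}\le[u_1]_2\prod_{i=2}^5[u_i]_1,\qquad
\|\rho^{-1/10}h\|_{L^{10/9}L^{5/4}}
\le[u_1]_3\prod_{i=2}^5\|u_i\|_{L^{40/7}L^{20/3}} .
\]
It also gives $\|u\|_{L^{40/7}L^{20/3}}\le[u]_1^{7/10}[u]_2^{3/10}$. The two
right-hand sides above are thus at most $\delta^4\prod\|u_i\|_Y$ and
$\delta^{14/5}\prod\|u_i\|_Y$. By Lemma~\ref{lem:linear},
\begin{equation}\label{eq:quintic}
\|\Ic(u_1\cdots u_5)\|_Y\le C\delta^2\prod_{i=1}^5\|u_i\|_Y .
\end{equation}
This covers the terms of lower degree as well. Indeed,
$a_ju^j=a_ju^j\mathbf1^{5-j}$, where $\mathbf1$ is the indicator of $[-2,2]$,
and $\|\mathbf1\|_Y\le2$ when $\ell\le\delta^4$.

\emph{Fixed point.} Let $M\ge1$. Choose $\delta$ so that $\delta^2M^4$ is small,
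and let $T\le T_0$ satisfy $\ell\le\delta^4$. Define
\[
\mathcal U=\{\phi\in E:\ \|G_\gamma\phi\|_Y<M\text{ for both paths}\}.
\]
This set is open and convex, and it is invariant under multiplication by complex
numbers of modulus at most one. For $\phi\in\mathcal U$, estimate
\eqref{eq:quintic} makes $u\mapsto G_\gamma\phi+\Ic f(u)$ a uniform contraction
of the ball $\|u\|_Y\le2M$. This map is polynomial in $(u,\phi)$, so its fixed
point is holomorphic in $\phi$.

Insert the fixed points for the two paths into \eqref{eq:B}--\eqref{eq:K}. By
\eqref{eq:chord}, the kernel in \eqref{eq:B} is bounded by $C_T\rho^{-1/2}$.
Moreover,
\[
\int_0^\ell\!\!\int_\R\rho^{-1/2}|u_1\cdots u_5|\,dx\,d\rho
\le\prod_{i=1}^5[u_i]_3 .
\]
We obtain a bounded holomorphic map on $\mathcal U$, whose values are continuous
in $x$ by dominated convergence.

\emph{Consistency.} If $\phi$ is small enough in $H^1$, the solution of
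\eqref{eq:duhamel}, restricted to $\gamma$, lies in the ball and is the fixed
point. The new map therefore agrees with $K$ near $0$ in $H^1$. Its Taylor terms
at $0$ are continuous extensions of the $P_n$ to $E$. By density they do not
depend on $(M,\delta,T)$. Cauchy's estimate gives
$\|P_n[\phi]\|_\infty\le C2^{-n}$ on $\frac12\mathcal U$.

\emph{Exhaustion.} It remains to show that each $\phi\in E$ belongs to some
$\mathcal U$; applying this to $2\phi$ then finishes the proof. By
Lemma~\ref{lem:linear} we can choose $M$ larger than $[G_\gamma\phi]_2$ and
$[G_\gamma\phi]_3$ for all $T$, and then choose $\delta$. For any
$\phi_1\in H^1$,
\[
[G_\gamma\phi]_1\le C\|\phi-\phi_1\|_{L^2}+C\ell^{1/4}\|\phi_1\|_{H^1}.
\]
Hence $[G_\gamma\phi]_1\to0$ as $T\to0$, and $\phi\in\mathcal U$ for small $T$.
\end{proof}

From now on, $K$ denotes the sum of the series. We regard it as an entire map
$Z\to X$ by extending even functions by zero outside $[-1,1]$. Replacing $\phi$
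by $\eps\phi$ and continuing analytically in $\eps$ shows that \eqref{eq:match}
holds for all even $\phi\in C_c^\infty(-1,1)$.

Causality also persists. By Lemma~\ref{lem:causal}, each $P_n$ is causal on
$H^1$. Two elements of $Z$ that agree on $[0,x]$ can be approximated by smooth
compactly supported functions that agree on $[0,x]$. Hence each $P_n$ is causal
on $Z$, and so is $K$.

\section{Inverse transformation and the target system}\label{sec:inverse}

\begin{lemma}[Invertibility]\label{lem:inverse}
For each compact set $\mathcal C\subset X$ there is $C$ such that, for
$\phi,\tilde\phi\in\mathcal C$,
\begin{equation}\label{eq:bilip}
\|K[\phi]-K[\tilde\phi]\|_\infty\le C\|\phi-\tilde\phi\|_Z,\qquad
\|\phi-\tilde\phi\|_Z\le C\|\Tc[\phi]-\Tc[\tilde\phi]\|_Z .
\end{equation}
Moreover, $\Tc$ is an analytic diffeomorphism of $X$ onto an open set $\Omega$.
\end{lemma}

\begin{proof}
The functions $(\theta\phi+(1-\theta)\tilde\phi)1_{[0,x]}$, with
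$\theta,x\in[0,1]$ and $\phi,\tilde\phi\in\mathcal C$, form a compact subset of
$Z$. The derivative $DK$ is bounded on it, so causality gives
\[
|K[\phi](x)-K[\tilde\phi](x)|\le C\|\phi-\tilde\phi\|_{L^{5/2}(0,x)} .
\]
This is the first inequality. It also shows that
$m(x)=\int_0^x|\phi-\tilde\phi|^{5/2}$ satisfies
$m'\le C|\Tc[\phi]-\Tc[\tilde\phi]|^{5/2}+Cm$. Gronwall's lemma gives the second
inequality, and $\Tc$ is injective.

In the same way, $|(DK[\phi]h)(x)|\le C\|h\|_{L^{5/2}(0,x)}$. By induction, the
$k$th power of $DK[\phi]$ has norm at most $C^k(k!)^{-2/5}$ on $X$. Hence
$I-DK[\phi]$ is invertible, and the inverse function theorem applies.
\end{proof}

The next lemma allows a forcing term, which will carry the part of the reaction
beyond degree five.

\begin{lemma}[Target system]\label{lem:target}
Let $u$ and $g$ be continuous curves in $X$ with $\Lc u=f(u)+g$. Then
\[
\Lc\,\Tc[u]=D\Tc[u]\,g .
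\]
\end{lemma}

\begin{proof}
Fix $b<1$ and an even $\chi\in C_c^\infty(-1,1)$ equal to one near $[-b,b]$. Let
$\varrho_\nu$ be an even mollifier in $x$, and put
\[
u^\nu=\chi\,(\varrho_\nu*u),\qquad
g^\nu=\chi\,\bigl(\varrho_\nu*(f(u)+g)-f(\varrho_\nu*u)\bigr).
\]
For small $\nu$, the curve $u^\nu$ is $C^1$ in $X$ and takes values in
$C_c^\infty(-1,1)$. On $[-b,b]$ it satisfies
$u^\nu_t=u^\nu_{xx}+f(u^\nu)+g^\nu$. The chain rule, causality and
\eqref{eq:match} give $\Lc\,\Tc[u^\nu]=D\Tc[u^\nu]g^\nu$ for $|x|<b$. As
$\nu\to0$ we have $u^\nu\to\chi u$ and $g^\nu\to\chi g$ uniformly. Pass to the
limit, use causality to remove $\chi$, and let $b\uparrow1$.
\end{proof}

The converse of Lemma~\ref{lem:target} and closed-loop uniqueness will both
follow from a boundary-layer estimate.

\begin{lemma}[Uniqueness]\label{lem:unique}
Let $u,\tilde u\in C([t_0,t_1];X)$ agree at $t_0$. Suppose that
$e=\Tc[u]-\Tc[\tilde u]$ is a heat trajectory and that
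$|u(1,t)-\tilde u(1,t)|\le C\|u(t)-\tilde u(t)\|_Z$. Then $u=\tilde u$.
\end{lemma}

\begin{proof}
By \eqref{eq:bilip}, $|e(1,t)|\le C\|e(t)\|_Z$. Let $\beta$ be the maximum of
$|e(1,t)|$ on $[t_0,t_0+\tau]$. On that interval the maximum principle gives
\[
|e(x,t)|\le\beta\sum_\pm\operatorname{erfc}\frac{1\pm x}{2\sqrt\tau},
\qquad\text{so that}\qquad \|e(t)\|_Z\le C\tau^{1/5}\beta .
\]
Thus $\beta=0$ and $e=0$ on this interval if $\tau$ is small. The constants are
uniform on $[t_0,t_1]$, so the argument can be repeated. Since $\Tc$ is
injective, $u=\tilde u$.
\end{proof}

\section{The obstruction beyond degree five}\label{sec:obstruction}

We first remove the terms of degree at most five with the map $\Tc$. Any other
linearizer then differs from $\Tc$, at low orders, by a symmetry of the heat
equation. These symmetries are described by the following lemma, proved in
Appendix~\ref{app:symmetry}.

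\begin{lemma}[Symmetries of the target]\label{lem:symmetry}
Let $R:X\to L^1(0,1)$ be a continuous homogeneous polynomial of degree $m$ such
that $\Lc R[v]=0$ for every heat trajectory $v$ on $0\le t\le1$. If $m=1$, then
$R=cI$ for a constant $c$. If $m\ge2$ and $R$ is continuous into $X$, then
$R=0$.
\end{lemma}

The next proposition uses parts (i) and (ii) of Theorem~\ref{thm:lin}. Their
proof in Section~\ref{sec:proofs} relies only on
Sections~\ref{sec:contour}--\ref{sec:inverse}.

\begin{proposition}[Obstruction]\label{prop:obstruction}
Let $n\ge6$. Let $f(x,u)$ be continuous and locally Lipschitz in $u$, uniformly
in $x$, with
\[
f(x,u)=f_5(x,u)+a(x)u^n+O(|u|^{n+1})
\]
uniformly in $x$, where $f_5$ satisfies Assumption~\ref{ass:five} and $a\in X$.
Let $\Sc$ be a $C^n$ map from a neighborhood of $0$ in $X$ into $L^1(0,1)$, with
$\Sc[0]=0$ and $D\Sc[0]\ne0$. Suppose that along the plant trajectories on
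$0\le t\le1$,
\begin{equation}\label{eq:weak}
\Lc\,\Sc[u]=o(\|u\|^n)
\end{equation}
when tested against each fixed function in $C_c^\infty((-1,1)\times(0,1))$. Then
$a(0)=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the equation at order $n$.} Let $\Tc$ be the transformation for
$f_5$, and define
\[
\Lambda=(I-P_1)^{-1},\qquad F[v]=(I-P_1)\bigl(a\,(\Lambda v)^n\bigr).
\]
Let $R_1,\dots,R_n$ be the homogeneous Taylor terms of $\Sc\circ\Tc^{-1}$ at
$0$.

Take a heat trajectory $v$ on $0\le t\le1$. For small $\eps$, the curve
$\Tc^{-1}[\eps v]=\eps\Lambda v+O(\eps^2)$ is a trajectory for $f_5$. Let
$u^\eps$ be the trajectory for $f$ with the same initial and boundary values. By
the maximum principle and Gronwall's lemma, it exists on $[0,1]$ and
$u^\eps=\Tc^{-1}[\eps v]+O(\eps^n)$. Put $w^\eps=\Tc[u^\eps]$.
Lemma~\ref{lem:target}, with $g=f(u^\eps)-f_5(u^\eps)$, gives
\[
w^\eps=\eps v+O(\eps^n),\qquad \Lc w^\eps=\eps^nF[v]+O(\eps^{n+1})
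\]
uniformly. By Taylor's formula,
\[
\Sc[u^\eps]=R_1w^\eps+\sum_{m=2}^n\eps^mR_m[v]+o(\eps^n)
\quad\text{in }C([0,1];L^1).
\]
Apply $\Lc$ and use \eqref{eq:weak}. The coefficient of $\eps$ gives
$\Lc R_1v=0$ for every $v$. By Lemma~\ref{lem:symmetry}, $R_1=cI$, and $c\ne0$
because $D\Sc[0]\ne0$. The coefficient of $\eps^n$ then shows that $R=-R_n/c$
satisfies
\begin{equation}\label{eq:homological}
\Lc R[v]=F[v]\quad\text{for every heat trajectory }v .
\end{equation}
Both $R$ and $F$ extend to continuous polynomials on complex states. In
particular, $\|R[\phi]\|_{L^1}\le C\|\phi\|_\infty^n$ for complex $\phi$.

\emph{Step 2: imaginary time.} For $\omega\ge1$ take
\[
v(x,t)=\zeta^{-1/2}e^{-\omega^2x^2/\zeta},\qquad \zeta=1+4\omega^2t .
\]
For $t\ge0$ this is a real heat trajectory. As an $X$-valued function it is
holomorphic on $\Re\zeta>0$. Put $z=R[v]$. For each $\chi\in C_c^\infty(-1,1)$,
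equation \eqref{eq:homological} says that
\[
\frac d{dt}\langle z,\chi\rangle=\langle z,\chi''\rangle+\langle F[v],\chi\rangle
\]
for $0<t<1$. Both sides are holomorphic, so the identity holds whenever
$\Re\zeta>0$.

Now fix $\chi$ equal to one on $[-\frac12,\frac12]$, and let $\psi(x,t)=v(x,-t)$.
Since $\psi_t=-\psi_{xx}$, on the imaginary axis we have
\begin{equation}\label{eq:pairing}
\frac d{dt}\langle z,\chi\psi\rangle
=\langle z,\chi''\psi+2\chi'\psi_x\rangle+\langle F[v],\chi\psi\rangle .
\end{equation}
We integrate this along $t=i\sigma/(4\omega^2)$, for
$|\sigma|\le\Sigma:=\omega^{9/10}$. There
\begin{equation}\label{eq:beam}
\zeta=1+i\sigma,\qquad \psi=\bar v,\qquad
|v|=|\zeta|^{-1/2}e^{-\omega^2x^2/|\zeta|^2}.
\end{equation}
At the two endpoints, because $n\ge6$,
\[
|\langle z,\chi\psi\rangle|\le C\Sigma^{-(n+1)/2}\le C\omega^{-63/20}
=o(\omega^{-3}).
\]
The first term on the right of \eqref{eq:pairing} involves only $|x|\ge\frac12$.
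Since $|\zeta|^2\le2\omega^{9/5}$, it is $O(\omega^2e^{-\omega^{1/5}/8})$. As
$dt=i\,d\sigma/(4\omega^2)$, we conclude that
\begin{equation}\label{eq:zero}
\omega\int_{-\Sigma}^\Sigma\langle F[v],\chi\bar v\rangle\,d\sigma
\longrightarrow0\qquad(\omega\to\infty).
\end{equation}

\emph{Step 3: the same limit, computed directly.} By \eqref{eq:beam}, for
$|\sigma|\le\Sigma$,
\[
\|v\|_Z\le C(|\zeta|/\omega)^{2/5}\|v\|_\infty\le C\omega^{-1/25}|\zeta|^{-1/2},
\qquad \omega\|v\|_{L^1}\le C|\zeta|^{1/2}.
\]
The operator $P_1$ is bounded from $Z$ to $X$, and
$\Lambda v-v=\Lambda P_1v$. Hence $\|\Lambda v-v\|_\infty\le C\|v\|_Z$, and
\[
\|F[v]-av^n\|_\infty\le C\|v\|_\infty^{n-1}\|v\|_Z
\le C\omega^{-1/25}|\zeta|^{-n/2}.
\]
Since $|\zeta|^{-(n-1)/2}$ is integrable in $\sigma$, we may replace $F[v]$ by
$av^n$ in \eqref{eq:zero}. Substitute $y=\omega x$. By dominated convergence,
the limit in \eqref{eq:zero} equals $a(0)A_n$, where, with $\alpha=(n-1)/2$,
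\begin{align*}
A_n&=\iint_{\R^2}\zeta^{-n/2}\bar\zeta^{-1/2}
e^{-y^2(n/\zeta+1/\bar\zeta)}\,dy\,d\sigma\\
&=\sqrt\pi\int_\R(1+i\sigma)^{-\alpha}\bigl(n+1-i(n-1)\sigma\bigr)^{-1/2}\,d\sigma .
\end{align*}
For $\Re p>0$ and $b>0$ we have
\[
\sqrt\pi\,p^{-1/2}=\int_0^\infty s^{-1/2}e^{-ps}\,ds,\qquad
\int_\R(1+i\sigma)^{-\alpha}e^{ib\sigma}\,d\sigma
=\frac{2\pi\,b^{\alpha-1}e^{-b}}{\Gamma(\alpha)} .
\]
Fubini's theorem therefore gives
\[
A_n=\frac{2\pi(n-1)^{\alpha-1}}{\Gamma(\alpha)}
\int_0^\infty s^{\alpha-3/2}e^{-2ns}\,ds>0 .
\]
Comparison with \eqref{eq:zero} yields $a(0)=0$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection*{Proof of Theorem~\ref{thm:lin}}

The series was constructed in Section~\ref{sec:convergence}, and (i) is
Lemma~\ref{lem:inverse}.

For (ii), Lemma~\ref{lem:target} with $g=0$ shows that $\Tc$ maps plant
trajectories to heat trajectories. Conversely, let $\Tc[u]$ be a heat trajectory
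and fix a time $t_0$. Let $\tilde u$ be the local plant trajectory that starts
from $u(t_0)$ with input $u(1,\cdot)$. Then $\Tc[u]-\Tc[\tilde u]$ is a heat
trajectory, and Lemma~\ref{lem:unique} gives $u=\tilde u$ just after $t_0$. So
for each $\chi\in C_c^\infty(-1,1)$, the continuous function
$\langle u,\chi\rangle$ has the continuous right derivative
$\langle u,\chi''\rangle+\langle f(u),\chi\rangle$ at every time. Hence $u$ is a
plant trajectory. Evaluating $\Tc[u]$ at $x=1$ gives the relation between the
inputs.

For (iii), let $\Sc$ be an analytic exact linearizer. By (ii),
$\Sc\circ\Tc^{-1}$ maps $\eps v$ to a heat trajectory, for each heat trajectory
$v$ and all small $\eps$. Each of its Taylor terms therefore satisfies the
hypothesis of Lemma~\ref{lem:symmetry}. Thus $\Sc\circ\Tc^{-1}=cI$ near $0$.
\qed

\subsection*{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: sufficiency.} Let $\Tc=I-K$ be the transformation for the Taylor
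polynomial $f_5$ of $f$ of degree five. If $f=f_5$ near $0$, then $\Tc$ is an
exact linearizer. If $f^{(n)}(0)=0$ for $6\le n\le N$, then
$f(u)-f_5(u)=O(|u|^{N+1})$. By Lemma~\ref{lem:target},
$\Lc\,\Tc[u]=O(\|u\|^{N+1})$ uniformly along small trajectories. By the maximum
principle, $\Tc[u]$ is within $O(\|u\|^{N+1})$ of the heat trajectory with the
same initial and boundary values. Since $K[u]-K_N[u]=O(\|u\|^{N+1})$, the finite
series $I-K_N$ is a linearizer of order $N$.

\emph{Step 2: necessity in (ii).} Suppose that $n$ is the smallest integer in
$[6,N]$ with $f^{(n)}(0)\ne0$. A linearizer of order $N$ satisfies
\eqref{eq:weak}. This contradicts Proposition~\ref{prop:obstruction} with
$a=f^{(n)}(0)/n!$.

\emph{Step 3: necessity in (i).} Let $\Sc$ be an exact linearizer of class
$C^6$. For small $y\in\R$, let $u_y$ solve
\[
u_y''+f(u_y)=0,\qquad u_y(0)=y,\qquad u_y'(0)=0 .
\]
This steady state is a trajectory, and $u_y\to0$ in $X$ as $y\to0$. Deviations
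from it are the trajectories for the reaction
\[
f^y(x,u)=f(u_y(x)+u)-f(u_y(x))
=\sum_{j=1}^6\frac{f^{(j)}(u_y(x))}{j!}\,u^j+O(|u|^7).
\]
The map $u\mapsto\Sc[u_y+u]-\Sc[u_y]$ sends small trajectories for $f^y$ to heat
trajectories. For small $y$, its derivative at $0$ is nonzero.
Proposition~\ref{prop:obstruction} with $n=6$ gives $f^{(6)}(y)=0$. Since this
holds for all small $y$, the function $f$ is a polynomial of degree at most five
near $0$. \qed

\subsection*{Proof of Theorem~\ref{thm:trunc}}

\emph{Step 1: the exact loop.} Put $\|w\|_*=\sup_{t\ge0}e^{2t}\|w(t)\|_\infty$.
Comparison with $e^{-2t}\cos(\sqrt2\,x)/\cos\sqrt2$ shows that every heat
trajectory satisfies
\begin{equation}\label{eq:barrier}
\|w\|_*\le7\max\Bigl\{\|w(0)\|_\infty,\ \sup_{t\ge0}e^{2t}|w(1,t)|\Bigr\}.
\end{equation}
Let $w_0=\Tc[u_0]$, and let $w^\infty$ be the heat trajectory that starts from
$w_0$ with input $e^{-2t}w_0(1)$. Then $\|w^\infty\|_*\le7\|w_0\|_\infty$. By
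Theorem~\ref{thm:lin}(ii), $u_0\in\mathcal B$ exactly when $w^\infty$ stays in
$\Omega$, and in that case $u^\infty=\Tc^{-1}[w^\infty]$. In particular,
$\mathcal B$ contains a neighborhood of $0$.

\emph{Step 2: the truncation residual.} The states $w^\infty(t)$, for
$u_0\in\mathcal C$ and $t\ge0$, together with $0$, form a compact set
$\mathcal W\subset\Omega$. Define
\[
b_N(w)=(K_N-K)\bigl[\Tc^{-1}[w]\bigr](1).
\]
The series for $K$, and hence the series for $DK$, converges locally uniformly.
So there is $r_0>0$ such that the $2r_0$-neighborhood of $\mathcal W$ lies in
$\Omega$, the derivative $D\Tc^{-1}$ is bounded on it, and $b_N$ and $Db_N$ tend
to zero uniformly on it. Since $b_N(0)=0$, there are $\eta_N\to0$ with
$\|Db_N(w)\|\le\eta_N$ and $|b_N(w)|\le\eta_N\|w\|_\infty$ on this neighborhood.

\emph{Step 3: the truncated loop.} Write $u^N=\Tc^{-1}[w^\infty+z]$. The loop is
equivalent to the requirement that $z$ be a heat trajectory with
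\[
z(0)=0,\qquad z(1,t)=b_N\bigl(w^\infty(t)+z(t)\bigr)-e^{-2t}b_N(w_0).
\]
Given a continuous curve $z$ with $z(0)=0$ and $\|z\|_*\le r_0$, let $\Gamma z$
be the heat trajectory with these data, which agree at the corner. By
\eqref{eq:barrier}, $\Gamma$ has Lipschitz constant at most $7\eta_N$, and
$\|\Gamma0\|_*\le56\eta_N\|w_0\|_\infty$. For large $N$, uniformly on
$\mathcal C$, the map $\Gamma$ is therefore a contraction of this set of curves.
Its fixed point satisfies $\|z\|_*\le112\eta_N\|w_0\|_\infty$.

Finally, $\|w_0\|_\infty\le C\|u_0\|_\infty$ on $\mathcal C$, and
$\|\Tc^{-1}[w]\|_\infty\le C\|w\|_\infty$ on $\mathcal W$. Together with the
bound on $D\Tc^{-1}$, these give both estimates. Uniqueness follows from
Lemma~\ref{lem:unique}. \qed

\section{Linearization in $L^q$}\label{sec:Lq}

The transformations of~\cite{VK,K0} act on $L^2$. The threshold is the same in
that space. States that are small in $L^q$ can take large values, so we now
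assume that $f$ is analytic.

\begin{theorem}[Linearizability in $L^q$]\label{thm:Lq}
Let $f$ be real analytic on $\R$, with $f(0)=0$, and let $2\le q<\infty$. The
following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is a $C^6$ diffeomorphism $\Sc$ between neighborhoods of $0$ in
$L^q(0,1)$, with $\Sc[0]=0$, such that $\Lc\,\Sc[u]=0$ for every plant
trajectory $u$ that stays in the domain of $\Sc$.
\item $f$ is a polynomial of degree at most five.
\end{enumerate}
The implication from (i) to (ii) also holds for $1\le q<2$.
\end{theorem}

\begin{proof}
A map as in (i) restricts to a $C^6$ map from a neighborhood of $0$ in $X$ into
$L^1$, with nonzero derivative at $0$. Proposition~\ref{prop:obstruction}
requires no more than this. Step~3 of the proof of Theorem~\ref{thm:main}
therefore gives $f^{(6)}=0$ near $0$, and analyticity gives (ii).

Assume (ii). For $q\ge5/2$, the map $K:L^q\to L^q$ is entire by
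Theorem~\ref{thm:lin}. For $q=2$, repeat the proof of
Proposition~\ref{prop:entire} with $[u]_3$ omitted from the norm. The fixed
point is then holomorphic in $\phi\in L^2$, and so is $f(u)\in L^1L^2$. For each
$t\in\partial\Delta_T\setminus\{0\}$, the integral over $s$ in \eqref{eq:K} is a
convolution with
\[
t^{-1/2}e^{r^2/(4t)}1_{[0,1]}(r).
\]
The Fourier transform of this kernel is bounded uniformly in $t$. On the
imaginary axis it is a Fresnel integral over an interval, and on the rest of the
contour the kernel itself is bounded. Hence \eqref{eq:K} maps
$f(u)\in L^1L^2$ boundedly into $L^2(0,1)$, and $K:L^2\to L^2$ is entire.

The symmetric $n$-linear form of $P_n$ thus has norm at most $C^n$ both on $L^2$
and on $L^{5/2}$. By multilinear Riesz--Thorin interpolation, $K$ is analytic
near $0$ in $L^q$ for $2<q<5/2$ as well.

Finally, $P_1$ is bounded from $L^2$ to $X$. Indeed, if $u_1$ is the linear part
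of the fixed point, then
$\int_0^\ell\rho^{-1/2}\|a_1u_1\|_{L^1}\,d\rho\le C[u_1]_2$. So $I-P_1$ has the
bounded inverse $I+\Lambda P_1$ on $L^q$, where $\Lambda$ is its inverse on $X$.
The inverse function theorem and Theorem~\ref{thm:lin}(ii) give (i) with
$\Sc=\Tc$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For the plant \eqref{eq:plant} with a smooth reaction, local feedback
linearizability by a $C^6$ map in the sup-norm is equivalent to the single
condition that $f^{(6)}$ vanish near zero. For polynomials of degree at most
five, the truncation program of~\cite{K1} succeeds on every compact subset of
the exact basin. When $f^{(6)}(0)\ne0$, no $C^6$ change of state reduces the
linearization error to $o(\|u\|^6)$. This limits linearization only. Linear
backstepping still stabilizes such plants locally.

The obstruction uses six derivatives of the transformation, and it uses norms
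that do not control spatial derivatives of the state. We make no claim about
less regular transformations, about stronger norms, or about dynamic feedback.
Other boundary conditions, and reactions that depend on $u_x$, are also left
open.

\appendix

\section{Proof of the linear estimates}\label{app:linear}

For $\Re z\ge0$, the operator $G(z)$ is a contraction on $L^2$, and it maps
$L^1$ to $L^\infty$ with norm at most $(4\pi|z|)^{-1/2}$. By interpolation it
maps $L^{5/4}$ to $L^5$ with norm at most $C|z|^{-3/10}$. The bounds on
$[\,\cdot\,]_2$ in Lemma~\ref{lem:linear} are immediate.

\emph{The bounds on $[\,\cdot\,]_1$.} Fix $\rho_0$. For $\rho\ge\rho_0$ put
$z(\rho)=\gamma(\rho)-\gamma(\rho_0)$ and $(A\phi)(\rho)=G(z(\rho))\phi$. The
operator $AA^*$ has the kernel $G(z(\rho)+\overline{z(\rho')})$. Since
$\Re z\ge0$, inequality \eqref{eq:chord} gives
\[
|z(\rho)+\overline{z(\rho')}|\ge|z(\rho)-z(\rho')|\ge|\rho-\rho'|/3 .
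\]
By HLS, $AA^*$ maps $L^{4/3}L^1$ to $L^4L^\infty$. Hence $A$ maps $L^2$ to
$L^4L^\infty$, uniformly in $\rho_0$ and $T$. The case $\rho_0=0$ bounds
$[G_\gamma\phi]_1$, and Minkowski's inequality then bounds $[\Ic h]_1$.

\emph{The bound on $[\Ic h]_3$.} Since the weight decreases,
\[
\rho^{-1/10}\|(\Ic h)(\rho)\|_{L^5}
\le C\int_0^\rho(\rho-\rho')^{-3/10}(\rho')^{-1/10}
\|h(\rho')\|_{L^{5/4}}\,d\rho' .
\]
Apply HLS with $p=10/9$ and $q=5$.

\emph{The bound on $[G_\gamma\phi]_3$.} Let
$\mathcal E\phi(\eta,\theta)=\int_\R e^{i(\eta\xi+\theta\xi^2)}\phi(\xi)\,d\xi$.
The Fefferman--Zygmund inequality~\cite{Fe,Zy} for the parabola states that
\begin{equation}\label{eq:FZ}
\|\mathcal E\phi\|_{L^5(\R^2)}\le C\|\phi\|_{L^{5/2}(\R)} .
\end{equation}
We recall its classical proof. In $(\mathcal E\phi)^2$, change variables from
$(\xi,\xi')$, with $\xi>\xi'$, to $(\xi+\xi',\xi^2+\xi'^2)$. The Jacobian is
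$2|\xi-\xi'|$. The Hausdorff--Young inequality gives
\[
\|(\mathcal E\phi)^2\|_{L^{5/2}}^{5/3}
\le C\iint|\phi(\xi)\phi(\xi')|^{5/3}|\xi-\xi'|^{-2/3}\,d\xi\,d\xi' .
\]
Then HLS, applied to $|\phi|^{5/3}\in L^{3/2}$, gives \eqref{eq:FZ}.

Put $\tau=|\Im\gamma(\rho)|$, so that $\tau\le\rho$. The real heat semigroup
contracts $L^5$, so
$\|G(\gamma(\rho))\phi\|_{L^5}\le\|G(\pm i\tau)\phi\|_{L^5}$. By conjugation it
suffices to treat the upper sign. The formula for the heat kernel gives
\[
|G(i\tau)\phi(x)|=(4\pi\tau)^{-1/2}
\Bigl|\mathcal E\phi\Bigl(-\frac x{2\tau},\frac1{4\tau}\Bigr)\Bigr| .
\]
In these variables $d\eta\,d\theta=dx\,d\tau/(8\tau^3)$. Therefore
\[
[G_\gamma\phi]_3^5\le(1+\sqrt2)\int_0^\infty\tau^{-1/2}
\|G(i\tau)\phi\|_{L^5}^5\,d\tau\le C\|\mathcal E\phi\|_{L^5}^5 ,
\]
and \eqref{eq:FZ} completes the proof of Lemma~\ref{lem:linear}. \qed

\section{Polynomial symmetries of the heat equation}\label{app:symmetry}

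We prove Lemma~\ref{lem:symmetry}. Let $Q$ be the complexified symmetric
$m$-linear form of $R$. By polarization, $\Lc Q(v_1,\dots,v_m)=0$ for all
complex heat trajectories $v_j$. Take $v_j=e^{-k_j^2t}\cos k_jx$ with
$k\in\mathbb C^m$. Since the values of $Q$ are even functions, we get
\[
Q(\cos k_1x,\dots,\cos k_mx)=c(k)\cos\kappa x,\qquad
\kappa^2=k_1^2+\dots+k_m^2 .
\]
Both the left-hand side and $\cos\kappa x$ are entire $L^1$-valued functions of
$k$, and the latter is never the zero element. Hence $c$ is entire. It is even
in each $k_j$.

The identity $|\cos z|^2=\cos^2(\Re z)+\sinh^2(\Im z)$ gives
\[
\|\cos k_1x\|_\infty\le e^{|\Im k_1|},\qquad
\|\cos\kappa x\|_{L^1}\ge\frac{e^{|\Im\kappa|}}{C(1+|\kappa|)} .
\]
For fixed $k_2,\dots,k_m$ we may take $\kappa=k_1+O(1)$. Boundedness of $Q$ then
gives $|c(k)|\le C(1+|k_1|)$. By Liouville's theorem and evenness, $c$ does not
depend on $k_1$. By symmetry, $c$ is constant. The cosines span a dense subspace
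of $X$, so $R=cI$ if $m=1$.

Now let $m\ge2$, and let $R$ be continuous into $X$. For $\mu>0$, the
functionals
\[
\phi\longmapsto Q(\phi,\cos\mu x,1,\dots,1)(1)
\]
are bounded on $X$, uniformly in $\mu$. Their value at $\phi=\cos kx$ is
$c\cos\sqrt{k^2+\mu^2}$. We use the classical Bessel formula
\[
\cos\sqrt{k^2+\mu^2}=\cos k-\mu\int_0^1
\frac{J_1(\mu\sqrt{1-\xi^2})}{\sqrt{1-\xi^2}}\cos k\xi\,d\xi ,
\]
which underlies the explicit backstepping kernels of~\cite{SK}. It identifies
the measure that represents each functional. The norm of the functional is
therefore at least
\[
|c|\,\mu\int_0^{\pi/2}|J_1(\mu\sin\theta)|\,d\theta\ge|c|\int_0^\mu|J_1(s)|\,ds .
\]
Since $J_1\notin L^1(0,\infty)$, we must have $c=0$. By density, $R=0$. \qed

\end{document}
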